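\documentclass[aps,pre,10pt,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\ps}{p_{\sf s}}
\newcommand{\kc}{\kappa_{\sf c}}
\newcommand{\lc}{\lambda_{\sf c}}
\newcommand{\one}{\mathbf 1}
\newcommand{\Av}{\mathsf A}
\newcommand{\cN}{\mathcal N}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}

\begin{document}

\title{Widom Lines and True Critical Lines in the Weakly Driven Cortical Branching Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Does external drive always prevent a neural network from being critical? We decide this for the cortical branching model on fixed, regular, locally tree-like expanders of any degree $k\ge2$, at weak drive $\ps$ and for branching parameters in the window $|\kappa-1|=O(\sqrt{\ps})$. Let $d$ be the period of the network and $\tau$ the refractory period. If $d$ divides $\tau$ or $2\tau+1$, as it does when the network is aperiodic, the dynamics is quasi-critical: population activity forgets its initial state, and the susceptibility has a finite peak on a Widom line. In every other case the response to a modulated drive diverges on a line $\kc-1\asymp\sqrt{\ps}$, whose leading coefficient we compute. For $d=2$ and odd $\tau$ we prove that this line is a continuous phase transition of the stationary state, with exponents $\beta=1/2$ and $\gamma=1$. Beyond it the network retains one bit of a stimulus for a time exponential in its size. The proofs reduce the stochastic dynamics to a smooth $d$-dimensional map without any mean-field assumption.
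\end{abstract}

\maketitle

\section{Introduction}

Cascades of cortical activity have approximately scale-free sizes \cite{BeggsPlenz}, and model excitable networks are most sensitive at the threshold of self-sustained activity \cite{KC,Larremore}. Living networks, however, always receive input. Williams-Garc\'ia, Moore, Beggs, and Ortiz \cite{WG} examined the consequences in the cortical branching model (CBM). From a mean-field approximation and simulations on strongly connected graphs, they concluded that spontaneous activation removes the transition at branching parameter $\kappa=1$. What remains is a Widom line of large but finite susceptibility, on which they proposed that information transmission is greatest. This quasi-criticality hypothesis has since been compared with recordings \cite{Fosque} and extended to inhibitory neurons \cite{Minimal}.

The closest earlier work on criticality under drive is that of Korchinski et al.\ \cite{Korchinski}. In a model without refractoriness they found that clusters of activity still have a percolation transition, although the dynamical susceptibility stays finite. Collective oscillations above threshold are known from mean-field theory and simulation \cite{Girvan,KC,Rozenblit,WG}, and have been proved for mean-field spiking models \cite{CTV}. Sublattice symmetry breaking has been found in an undriven contact process with added interactions \cite{OD}. Recent theorems on refractory dynamics on sparse networks concern survival without drive \cite{Lam,He}.

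Here we determine exactly when weak drive removes the transition near $\kappa=1$, for the stochastic CBM on regular, locally tree-like expanders. The answer depends on the period $d$ of the network, the greatest common divisor of its cycle lengths. For aperiodic networks we prove the rounding predicted in Ref.~\cite{WG} and correct its mean-field equation of state. Strong connectivity alone, however, is not enough. Unless $d$ divides $\tau$ or $2\tau+1$, where $\tau$ is the refractory period, a line of infinite susceptibility leaves the undriven critical point. For $d=2$ and odd $\tau$, including $\tau=1$, we show that it is a line of continuous phase transitions.

The mechanism is competition. Activity on a network of period $d$ splits into $d$ populations that never excite one another. When two spikes reach a node together, one of the two is lost. A spike that arrives during the next $\tau$ steps is lost outright. The competition kernel is therefore $(\frac12,1,\dots,1)$, and the real part of its Fourier transform is the Dirichlet kernel, which changes sign. Such a sign change is a familiar cause of clustering in Lotka--Volterra models \cite{Pigolotti}. The main work is to turn this picture into an exact statement at fixed degree, where neighboring nodes remain correlated.

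\section{The Cortical Branching Model on Periodic Networks}

Each node $v$ of a set $V$ of $N$ nodes has $k\ge2$ parents $\pi_1v,\dots,\pi_kv$. Fix weights $p_1,\dots,p_k>0$ of sum one and a refractory period $\tau\ge1$, and put
\begin{equation}
b=1-\sum_jp_j^2,\qquad g=\tau+\tfrac12 .
\end{equation}
Let $\zeta_v(t)$ and $\omega_{vj}(t)$ be independent Bernoulli variables with means $\ps$ and $\kappa p_j$. The input $y_v(t)$ and the activity $\xi_v(t)\in\{0,1\}$ obey, for $t\ge1$,
\begin{align}
y_v(t)&=1-[1-\zeta_v(t)]\prod_{j=1}^k[1-\omega_{vj}(t)\xi_{\pi_jv}(t-1)],\label{input}\\
\xi_v(t)&=y_v(t)\Big[1-\sum_{s=1}^{\tau}\xi_v(t-s)\Big].\label{counter}
\end{align}
A configuration lists the last $\tau$ values of each $\xi_v$, at most one of which is nonzero. This is the CBM of Ref.~\cite{WG}, with spontaneous activations independent between nodes and times, as in the transition probabilities given there.

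We consider sequences of networks, $N\to\infty$, with three properties.
\begin{enumerate}
\item[(N1)] $V$ is partitioned into classes $V_a$, $a\in\mathbb Z_d$, and each $\pi_j$ is a permutation mapping $V_a$ onto $V_{a-1}$.
\item[(N2)] For each $n$, the fraction of nodes $v$ whose ancestors $\pi_{j_l}\cdots\pi_{j_1}v$, $0\le l\le n$, are all distinct tends to one.
\item[(N3)] Let $(P\varphi)(v)=\sum_jp_j\varphi(\pi_jv)$, and let $\Av$ average over each class. There are $C_0,\mu_0>0$, independent of $N$, such that $\|P^n(1-\Av)\|\le C_0e^{-\mu_0n}$ on $\ell^2(V)$ for all $n$.
\end{enumerate}
Such networks are strongly connected and have period $d$.

Independent uniformly random bijections $V_a\to V_{a-1}$ give these properties with probability tending to one. Property (N2) follows by counting short cycles. For (N3), Bordenave and Collins \cite{BC} proved that, on the complement of the constants, the norm of a fixed polynomial in independent uniform permutation matrices converges in probability to its norm in the regular representation of the free group. There, a combination of words of length $n$ has norm at most $n+1$ times the $\ell^2$ norm of its coefficients \cite{Haagerup}. The limit of $\|P^n(1-\Av)\|$ is thus at most $(n+1)(1-b)^{n/2}$. This is below $1/2$ for some $n$, and $\|P\|=1$.

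\section{Response Characterization}

Let $\rho^N(t)\in\mathbb R^d$ list the fractions of active nodes in the classes. We write $|\cdot|$ for the Euclidean norm and $\one=(1,\dots,1)$. To probe the network we also allow a drive $h_a(t)$ on class $a$ in place of $\ps$.

From the all-quiescent configuration, $\rho^N(t)$ has a deterministic limit $\rho(t)$ as $N\to\infty$ (Lemma~\ref{compare}). Under constant drive we will show that $\rho(t)$ tends to a constant vector $\bar\rho\one$. The static and the maximal susceptibility are
\begin{equation}
\chi=\frac{\partial\bar\rho}{\partial\ps},\qquad
\chi_{\max}=\limsup_{\alpha\downarrow0}\frac1\alpha\,\sup_h\,\limsup_{t\to\infty}|\rho(t)-\bar\rho\one| ,
\end{equation}
where the supremum is over drives with $|h(t)-\ps\one|\le\alpha$ for all $t$. We say that the network \emph{forgets} if for every $\delta>0$ there are $T,\varepsilon>0$ such that
\begin{equation}
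\Prob\big(|\rho^N(t)-\bar\rho\one|>\delta\big)\le e^{-\varepsilon N}
\end{equation}
for all large $N$, all initial configurations, and all $t\ge T$.

The transform of the competition kernel, and the depth of its negative part, are
\begin{equation}
G(\vartheta)=\frac12+\sum_{s=1}^\tau e^{is\vartheta},\qquad
\operatorname{Re}G(\vartheta)=\frac{\sin g\vartheta}{2\sin(\vartheta/2)},\qquad
m=-\min_{\vartheta\in(2\pi/d)\mathbb Z}\operatorname{Re}G(\vartheta).
\end{equation}
Note that $m<g$.

\begin{lemma}\label{arith}
$m\le0$ if and only if $d$ divides $\tau$ or $2\tau+1$.
\end{lemma}
\begin{proof}
Let $n\in\{1,3,\dots,2d-1\}$ be the residue of $2\tau+1$ modulo $2d$. We have $G(0)>0$, and for $0<l<d$ the sign of $\operatorname{Re}G(2\pi l/d)$ is that of $\sin(\pi nl/d)$. The two divisibility conditions say $n=1$ and $n=d$, and then no sign is negative. If $n>d$, the sign is negative at $l=1$. If $3\le n<d$, it is negative at $l=\lfloor d/n\rfloor+1<d$, since $d<nl<2d$.
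\end{proof}

\begin{theorem}\label{main}
Assume (N1)--(N3). Fix $L>0$, with $L>(g-m)\sqrt{b/m}$ if $m>0$. For all sufficiently small $\ps>0$, the following hold in the window $|\kappa-1|\le L\sqrt{\ps}$.
\begin{enumerate}
\item[(a)] With $\Delta=\sqrt{(\kappa-1)^2+4bg\ps}$,
\begin{equation}\label{eos}
\bar\rho=\frac{\kappa-1+\Delta}{2bg}+O(\ps),\qquad \chi=\frac1\Delta+O(1).
\end{equation}
As a function of $\kappa$, $\chi$ has a unique maximum, at $\kappa_{\sf w}=1+O(\ps)$.
\item[(b)] If $d$ divides $\tau$ or $2\tau+1$, the network forgets and $\chi_{\max}\asymp\ps^{-1/2}$.
\item[(c)] Otherwise there is a value
\begin{equation}\label{critical}
\kc=1+(g-m)\sqrt{b\ps/m}+O(\ps)
\end{equation}
such that $\chi_{\max}\asymp(\kc-\kappa)^{-1}$ for $\kappa<\kc$, and $\chi_{\max}=\infty$ for $\kappa\ge\kc$.
\end{enumerate}
If $d=1$, then also outside the window the network forgets and $\chi_{\max}\asymp1/\Delta$, for all $(\kappa,\ps)$ close enough to $(1,0)$ with $\ps>0$.
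\end{theorem}

When $d=2$, the \emph{stimulus} ${\sf S}\in\{0,1\}$ is the initial state in which each node of $V_{\sf S}$ is active independently with probability $\sqrt{\ps}$, and all other nodes are quiescent.

\begin{theorem}\label{bip}
In the setting and window of Theorem~\ref{main}, let $d=2$ and let $\tau$ be odd, so that $\kc=1+\tau\sqrt{2b\ps}+O(\ps)$. For $\kappa\le\kc$ the network forgets. For $\kappa>\kc$ there are densities $\rho_\pm$ with
\begin{equation}\label{order}
\rho_+-\rho_-=\frac{2+O(\sqrt{\ps})}{b\tau}\sqrt{(\kappa-1)^2-(\kc-1)^2}
\end{equation}
such that the following hold for every $\delta>0$.
\begin{enumerate}
\item[(a)] In the stationary state, with probability tending to one as $N\to\infty$, the vectors $\rho^N(t)$ and $\rho^N(t+1)$ are within $\delta$ of $(\rho_+,\rho_-)$ and $(\rho_-,\rho_+)$, in one order or the other.
\item[(b)] There are $T,\varepsilon>0$ with this property for large $N$. After the stimulus ${\sf S}$, with probability at least $1-e^{-\varepsilon N}$, the densities in $V_{{\sf S}+t}$ and $V_{{\sf S}+t+1}$ are within $\delta$ of $\rho_+$ and $\rho_-$ for all $T\le t\le e^{\varepsilon N}$.
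\item[(c)] There is $\varepsilon'>0$, depending on $\kappa,\ps,\delta$, such that (a) and (b) remain true if the $\pi_j$ are replaced by any permutations that differ from them on at most $\varepsilon'N$ nodes. The new network need not be bipartite.
\end{enumerate}
\end{theorem}

\section{An Exact Reduction}

Write $\kappa=1+\lambda\eta$, with $|\lambda|\le L$ and $\eta$ small. A node of class $a$ has \emph{phase} $c=a-t\in\mathbb Z_d$ at time $t$. Transmission preserves the phase. Let the drive on phase $c$ at time $t$ be $\eta^2H_c(t)$, where $H_c(t)\in[0,2]$ is given for all $t\in\mathbb Z$. Until Section~\ref{sec:finite}, constants $C$ and implied constants depend only on $k$, the $p_j$, $\tau,d,L,C_0,\mu_0$, unless stated otherwise. Fix $K_0>0$ with
\begin{equation}\label{K0}
2+LK_0-bK_0^2/2\le-1,
\end{equation}
and put $K=2K_0+3$.

As in the dynamic cavity method \cite{Neri}, we \emph{unfold} the network at $v$. The ancestors $\pi_{j_l}\cdots\pi_{j_1}v$ are treated as distinct vertices of a $k$-ary tree, each with its own noise and with the initial state of the node it represents. In this section $\xi_v$ is the activity at the root of that tree. The activities of its $k$ parents are independent, with the laws of the $\xi_{\pi_jv}$. Let $U_c(t)$ be the average of $\E\xi_v(t)/\eta$ over the nodes of phase $c$.

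\begin{theorem}\label{red}
There is $\mu>0$ such that, for small $\eta$, there are a time $t_0=t_0(\eta)$ and a map $F(\,\cdot\,;\lambda,H)$ of $\mathbb R^d$, independent of $N$, with the following properties.
\begin{enumerate}
\item[(i)] For every initial configuration and all $t\ge t_0$, we have $U(t)\in[0,K_0]^d$ and
\begin{equation}\label{closure}
\big|U(t+1)-F\big(U(t);\lambda,H(t+\cdot)\big)\big|\le Ce^{-\mu(t-t_0)} .
\end{equation}
For the stimulus, with $\eta=\sqrt{\ps}$, this holds with $t_0=0$.
\item[(ii)] $F$ commutes with simultaneous cyclic shifts of the phases of $U$ and $H$. Also $F(0;\lambda,0)=0$, and $F-\mathrm{id}$ is $C\eta$-Lipschitz on $\mathbb R^d$.
\item[(iii)] For $\max_c|U_c|\le K-1$ we have $F=U+\eta f+O(\eta^2)$, where
\begin{equation}\label{LV}
f_c=H_c(1)+\lambda U_c-bU_c(\mathcal GU)_c,\qquad (\mathcal GU)_c=\tfrac12U_c+\sum_{s=1}^\tau U_{c+s}.
\end{equation}
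The error bound also holds for derivatives of order at most four in $U$, $\lambda$, and $H$, the last taken along sequences bounded by one.
\end{enumerate}
\end{theorem}

The error in Eq.~\eqref{closure} vanishes as $t\to\infty$ at fixed $\eta$. A bifurcation of $F$ is therefore a sharp feature of the CBM itself.

\subsection{Spike Correlations}

\begin{lemma}\label{dom}
For small $\eta$ there is $t_0$ such that, from any initial configuration, $\xi_v(t)\le y_v(t)\le\bar\xi_v(t)$ for $t\ge t_0$, where the $\bar\xi_v(t)\in\{0,1\}$ are independent for different $t$ and have means at most $K_0\eta$. For the stimulus one can take $t_0=0$, with $y_v(0)=\xi_v(0)$.
\end{lemma}
\begin{proof}
Let $\bar\xi$ evolve on the tree by Eq.~\eqref{input} alone, without refractoriness, from all ones. It dominates $y$ by induction. At the root, $\bar\xi(t)$ uses the noise at depth $l$ only at time $t-l$, which gives independence. Its mean is at most the $t$-th iterate, starting at $1$, of the increasing concave map
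\[
\phi(x)=1-(1-2\eta^2)\prod_j[1-(1+L\eta)p_jx].
\]
We have $\phi(0)>0$, and Eq.~\eqref{K0} gives $\phi(K_0\eta)\le K_0\eta-\eta^2+O(\eta^3)$. The iterates therefore decrease to a limit below $K_0\eta$. For the stimulus, drawn independently at each vertex of the tree, start instead from $\bar\xi(0)=\xi(0)$. Its mean is at most $\eta\le K_0\eta$, and $\bar\xi(t)$ uses initial states only at depth $t$.
\end{proof}

Call a finite set $A\subset\mathbb Z$ \emph{separated} if its gaps exceed $\tau$. Write $\xi_A=\prod_{t\in A}\xi(t)$, and likewise $y_A$. For separated $A\subset[t_0,\infty)$ put
\[
\tilde r_v(A)=\eta^{-|A|}\,\E(\xi_v)_A ,
\]
and put $\tilde r_v(A)=0$ if $\min A<t_0$. By Lemma~\ref{dom}, $0\le\tilde r_v(A)\le K_0^{|A|}$.

A \emph{chain} from $t$ is a finite decreasing sequence that starts at $t$ and has steps at most $\tau$. If the input vanishes in the distant past, iterating Eq.~\eqref{counter} writes $\xi(t)$ as the sum of $(-1)^{|\Gamma|-1}y_\Gamma$ over chains $\Gamma$ from $t$. On the event $\xi(t')=1$, with $t>t'+\tau$, the same holds with the chains confined to $(t'+\tau,t]$, because $\xi$ vanishes on $(t',t'+\tau]$. Hence
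\begin{equation}\label{chains}
\xi_A=\sum_{\Gamma\in\mathcal C(A)}(-1)^{|\Gamma|-|A|}y_\Gamma .
\end{equation}
Here $\mathcal C(A)$ consists of the unions of one chain from each point of $A$, each chain staying more than $\tau$ above the preceding point of $A$.

We next expand each factor of $y_\Gamma$ by inclusion--exclusion over its $k+1$ possible causes. A \emph{diagram} for $A$ is a tuple $\mathbf B=(B_0,\dots,B_k)$ whose union $\Gamma$ lies in $\mathcal C(A)$, with $B_1,\dots,B_k$ separated. The set $B_0$ records spontaneous activations. Put
\[
\deg\mathbf B=2|B_0|+\sum_{j\ge1}|B_j|-|A|\ \ge\ |\Gamma|-|A| ,
\]
so that $\min\Gamma\ge\min A-\tau\deg\mathbf B$. For bounded $X_j\ge0$ and small $\theta>0$,
\begin{equation}\label{count}
\sum_{\mathbf B}\theta^{\deg\mathbf B}\,3^{|B_0|}\prod_{j\ge1}X_j^{|B_j|}\le\Big(\sum_jX_j+O(\theta)\Big)^{|A|}.
\end{equation}
Indeed, with $z=(1+3\theta^2)\prod_j(1+\theta X_j)-1$, the left side is at most
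\[
\theta^{-|A|}\sum_{\Gamma\in\mathcal C(A)}z^{|\Gamma|}\le\Big[\frac{z}{\theta(1-\tau z)}\Big]^{|A|}.
\]

Choose a smooth function $\psi$ with bounded derivatives, such that $|\psi|\le2$, $|\psi'|\le1$, and $\psi(x)=x$ on $[-1,1]$. For any real array $r$, let $[r](B)=K^{|B|}\psi(r(B)/K^{|B|})$ and $[r](\emptyset)=1$. This cutoff leaves $\tilde r$ unchanged and ensures $|[r](B)|\le(2K)^{|B|}$. For $v\in V_a$ define
\begin{equation}\label{Phi}
\Phi_v(A;r)=\sum_{\mathbf B}(-1)^{\sum_{j\ge0}|B_j|-|A|}\,\eta^{\deg\mathbf B}\prod_{t\in B_0}H_{a-t}(t)\prod_{j\ge1}(\kappa p_j)^{|B_j|}[r]_{\pi_jv}(B_j-1).
\end{equation}
By Eq.~\eqref{count}, the series converges absolutely and is bounded by $(3K)^{|A|}$.

\begin{lemma}\label{error}
For every nonempty separated $A$,
\[
|\tilde r_v(A)-\Phi_v(A;\tilde r)|\le C(3K)^{|A|}\min\{1,e^{t_0-\min A}\}.
\]
\end{lemma}
\begin{proof}
We may assume $l=\min A-t_0>0$. Let $\xi'$ solve Eq.~\eqref{counter} at the root from a quiescent state at time $t_0$, with the same later inputs. By Eq.~\eqref{chains} and the independence of the parents, $\eta^{-|A|}\E\xi'_A$ is the part of $\Phi_v(A;\tilde r)$ with $\min\Gamma>t_0$. The other diagrams have degree at least $l/\tau$. By Eq.~\eqref{count} with $\theta=e^\tau\eta$, they contribute at most $e^{-l}(3K)^{|A|}$.

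The trains $\xi$ and $\xi'$ agree after any $\tau$ consecutive steps without input. Thus $\xi_A\ne\xi'_A$ requires $y_A=1$ and an input in each of $\lfloor(l-1)/\tau\rfloor$ disjoint windows of length $\tau$ in $(t_0,\min A)$. By Lemma~\ref{dom}, this has probability at most $(K_0\eta)^{|A|}e^{\tau-l}$ once $\tau K_0\eta\le e^{-\tau}$.
\end{proof}

Write $u(t)=r(\{t\})$, and define $\cN$ by
\[
\Phi(\{t\};r)=P[u](t-1)+\eta\,\cN(t;r).
\]
The diagrams of degree zero give $\kappa P[u](t-1)$. Those of degree one are a spontaneous activation, two simultaneous arrivals, and two arrivals at most $\tau$ steps apart. In the last case the two parents must differ, since each $B_j$ is separated. The leading part of $\cN$ is therefore
\begin{align}\label{N0}
\cN^0_v(t)={}&H_{a-t}(t)+\lambda(P[u])_v(t-1)-\sum_{i<j}p_ip_j[u]_{\pi_iv}(t-1)[u]_{\pi_jv}(t-1)\nonumber\\
&-\sum_{s=1}^\tau\sum_{i\ne j}p_ip_j[u]_{\pi_iv}(t-1)[u]_{\pi_jv}(t-1-s).
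\end{align}

\subsection{Contraction of the Higher Correlations}

Since $\sum_jp_j^2<1$, we can choose $M>3K$ and $0<\mu<\min(1,\mu_0)$ such that
\[
q=e^{5\mu}\sum_j(p_j+3K/M)^2<1 .
\]
Give $A$ the weight $w(A)=M^{|A|}e^{\mu|\min A|}$. For arrays indexed by nodes and nonempty separated $A\subset(-\infty,0]$, let
\[
\|r\|_n=\sup_{v,A}\frac{|r_v(A)|}{w(A)^n},\qquad
\|r\|_*=\sup_A\frac{\big(N^{-1}\sum_vr_v(A)^2\big)^{1/2}}{w(A)} .
\]

\begin{lemma}\label{deriv}
Let $\eta$ be small, $1\le n\le5$, and $A\subset(-\infty,1]$.
\begin{enumerate}
\item[(a)] Differentiate $\Phi_v(A;r)$ in directions $\delta^i$ with $\|\delta^i\|_{n_i}\le1$, where $n_i\ge1$ are integers of sum at most $n$, and at most five times in $\lambda$ and $H$. The result is bounded by $Cw(A)^n$. For $A=\{t\}$ the same holds for $\cN$ and for $(\cN-\cN^0)/\eta$.
\item[(b)] If $|A|\ge2$, the first derivative in a direction $\delta$ is bounded by $q\|\delta\|_nw(A)^n$.
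\item[(c)] As maps from $\|\cdot\|_*$ to normalized $\ell^2(V)$, $\Phi(A;\cdot)$ is $qw(A)$-Lipschitz for $|A|\ge2$, and $\cN(t;\cdot)$ is $Cw(\{t\})$-Lipschitz.
\end{enumerate}
\end{lemma}
\begin{proof}
Assign each direction to one of the $k$ parent factors in Eq.~\eqref{Phi}, and let $N_j$ be the sum of the $n_i$ assigned to parent $j$. If $N_j=0$, that factor is at most $(2K)^{|B_j|}$. Otherwise it is at most
\[
Cw(B_j-1)^{N_j}\le CM^{N_j|B_j|}e^{N_j\mu(|\min A|+1+\tau\deg\mathbf B)},
\]
with $C=1$ for a first derivative.

Apply Eq.~\eqref{count} with $\theta=\eta e^{5\mu\tau}$ and $X_j=|\kappa|p_jR_j$, where $R_j$ is $2K$ or $M^{N_j}$ accordingly. Every $R_j$ is at most $M^n$, and all but at most one, with index $j_0$ say, are at most $2KM^{n-1}$. For small $\eta$ the assignment thus contributes at most
\[
Ce^{5\mu}(p_{j_0}+3K/M)^{|A|}\,w(A)^n .
\]
Summing over assignments gives (b), and gives (a) for $\Phi$ without parameter derivatives. The estimates remain valid for complex $|\lambda|\le L+1$ and $|H_c(t)|\le3$, so Cauchy's inequalities supply the parameter derivatives.

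The diagrams in $\cN$ carry $\eta^{\deg\mathbf B-1}$ with $\deg\mathbf B\ge1$. Apart from finitely many terms proportional to $(\kappa^2-1)/\eta$, those in $(\cN-\cN^0)/\eta$ carry $\eta^{\deg\mathbf B-2}$ with $\deg\mathbf B\ge2$. Both sums are bounded in the same way, using a fixed small $\theta$.

For (c), change one parent factor at a time. Each resulting term is bounded by one difference $|r_{\pi_jv}(B_j-1)-r'_{\pi_jv}(B_j-1)|$ times a coefficient independent of $v$. Since $\pi_j$ preserves the $\ell^2$ norm, Minkowski's inequality leads to the sum already estimated for $n=1$.
\end{proof}

\subsection{Construction of the Map}

We use the Lyapunov--Perron construction of a center manifold. Smoothness is obtained on a scale of weighted spaces, following Vanderbauwhede and van Gils \cite{VvG}.

\begin{proof}[Proof of Theorem~\ref{red}(ii) and (iii)]
Consider arrays that are constant on each class, and index them by the class. Given $U\in\mathbb R^d$, we solve
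\begin{equation}\label{LP}
u_{c+t}(t)=U_c-\eta\sum_{t<s\le0}\cN_{c+s}(s;r)\quad(t\le0),\qquad
r(A)=\Phi(A;r)\quad(|A|\ge2).
\end{equation}
Let $\mathcal T(r)$ denote the right sides. We have $\sum_{t<s\le0}e^{n\mu|s|}\le Ce^{n\mu|t|}$. By Lemma~\ref{deriv}, the derivative of $\mathcal T$ therefore has norm at most $\max(q,C\eta)=q$ in each norm $\|\cdot\|_n$, $1\le n\le5$. So $r^{(i)}=\mathcal T^i(0)$ converges to the unique solution $\hat r$ with $\|\hat r\|_1<\infty$.

Let $\partial^n$ be a derivative of order $n\le5$ in $(U,\lambda,H)$. The chain rule and Lemma~\ref{deriv} give
\[
\|\partial^nr^{(i+1)}\|_n\le q\|\partial^nr^{(i)}\|_n+C_n,
\]
where $C_n$ depends only on bounds for $\|\partial^lr^{(i)}\|_l$ with $1\le l<n$. Termwise differentiation is justified by uniform convergence of the differentiated series. By induction on $n$, these norms are bounded uniformly in $i$, $\eta$, and the parameters. By the Arzel\`a--Ascoli theorem, each entry of $\hat r$ is $C^4$, with $\|\partial^n\hat r\|_n\le C$ for $1\le n\le4$.

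Define
\[
F_c(U;\lambda,H)=U_c+\eta\,\cN_{c+1}(1;\hat r).
\]
Part (ii) follows from the uniqueness of $\hat r$ and the first-derivative bound. For $0\le s\le\tau$, Eq.~\eqref{LP} gives $\hat u_c(-s)=U_{c+s}+O(\eta)$ in $C^4$. If $\max_c|U_c|\le K-1$, the cutoff does not affect these entries. Substituting them in Eq.~\eqref{N0}, and using $\sum_{i\ne j}p_ip_j=b$, gives (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{red}(i)]
The range of $U(t)$ comes from Lemma~\ref{dom}. Shift times and class labels together, which preserves phases, so that the time in question is $0$ and $t_0=-l\le0$. Let $\hat r$ solve Eq.~\eqref{LP} with $U=U(0)$. Put $\delta=\tilde r-\hat r$, with one-point part $\delta u$. Then $\|\delta\|_*<\infty$.

The error in Lemma~\ref{error} is at most $Ce^{-\mu l}w(A)$. In normalized $\ell^2(V)$, Lemma~\ref{deriv}(c) thus gives
\[
\|\delta(A)\|\le(q\|\delta\|_*+Ce^{-\mu l})\,w(A)\qquad(|A|\ge2),
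\]
and, for $t\le0$,
\[
\delta u(t)=P\,\delta u(t-1)+e(t),\qquad\|e(t)\|\le C(\eta\|\delta\|_*+e^{-\mu l})e^{\mu|t|}.
\]
The operator $P$ commutes with $\Av$ and is an isometry on its range. Moreover $\Av\,\delta u(0)=0$ by the choice of $U$, and $(1-\Av)\delta u(t)=0$ for $t<-l$. Solving backward for the first component and forward for the second, we obtain
\[
\|\Av\,\delta u(t)\|\le\sum_{t<s\le0}\|e(s)\|,\qquad
\|(1-\Av)\delta u(t)\|\le C_0\sum_{n\ge0}e^{-\mu_0n}\|e(t-n)\| .
\]
As $0<\mu<\mu_0$, both sums are at most $C(\eta\|\delta\|_*+e^{-\mu l})e^{\mu|t|}$. Hence $\|\delta\|_*\le\max(q,C\eta)\|\delta\|_*+Ce^{-\mu l}$, so that $\|\delta\|_*\le Ce^{-\mu l}$.

Finally, $\tilde u(1)=P\tilde u(0)+\eta\,\cN(1;\tilde r)+O(e^{-\mu l})$. Replace $\tilde r$ by $\hat r$ using Lemma~\ref{deriv}(c), and average over each class.
\end{proof}

For constant drive, every trajectory is shadowed by a true orbit. Indeed $F$ is invertible by (ii), and $F^{-1}$ has Lipschitz constant $1+O(\eta)<e^{\mu/2}$. By Eq.~\eqref{closure}, the limit $\bar U(t)=\lim_nF^{-n}(U(t+n))$ exists, and
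\begin{equation}\label{shadow}
\bar U(t+1)=F(\bar U(t)),\qquad|U(t)-\bar U(t)|\le Ce^{-\mu(t-t_0)} .
\end{equation}

\section{The Non-Equilibrium Phase Diagram}

Take $\eta=\sqrt{\ps}$, so that the unperturbed drive is $H\equiv1$, and let $Q=[0,K_0+1]^d$. On $Q$ we have $f_c=1$ where $U_c=0$, and $f_c\le-1$ where $U_c\ge K_0$. Thus $F$ maps $Q$ into its interior, and $\bar U(t)\in Q$ at late times.

\subsection{The Widom Line}

From the quiescent start, $U(t)$ lies on the diagonal. For a constant uniform drive $H$ near $1$, the restriction of $F$ to the diagonal is the increasing map
\[
u\mapsto u+\eta(H+\lambda u-bgu^2)+O(\eta^2).
\]
It has one fixed point $u^*$ in $[0,K_0+1]$, which attracts that interval uniformly. By the implicit function theorem,
\[
u^*=u^0+O(\eta)\ \text{ in }C^4,\qquad u^0=\frac{\lambda+\sqrt{\lambda^2+4bgH}}{2bg}.
\]
Therefore $\bar\rho=\eta u^*$, and $\eta\chi=\partial_Hu^*=(\lambda^2+4bg)^{-1/2}+O(\eta)$ in $C^3$. The only critical point of the leading term is a nondegenerate maximum at $\lambda=0$. So $\chi$ has a unique maximum, at $\lambda=O(\eta)$. This proves Theorem~\ref{main}(a).

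The mean-field map of Ref.~\cite{WG} gives Eq.~\eqref{eos} with $\tau+b/2$ in place of $bg$. The difference arises because a parent cannot be blocked by its own previous spike. For the weights simulated there and $\tau=1$, the two coefficients are about $1.19$ and $0.57$. This discrepancy persists as $N\to\infty$.

\subsection{The Critical Line}

The Jacobian $J$ of $F$ at $u^*\one$ is circulant, hence normal. Using $\lambda-bgu^0=-1/u^0$, its eigenvalue on the mode $e^{i\vartheta c}$ is
\[
\nu_\vartheta=1-\eta\big[1/u^0+bu^0G(\vartheta)\big]+O(\eta^2).
\]
Consequently, in $C^1$ with respect to $\lambda$,
\begin{equation}\label{modulus}
|\nu_\vartheta|=1-\eta\big[1/u^0+bu^0\operatorname{Re}G(\vartheta)\big]+O(\eta^2).
\end{equation}
Let $R=\max_\vartheta|\nu_\vartheta|$.

\begin{lemma}\label{gain}
If $R<1$, then $\chi_{\max}=[1+O(\eta)]/(1-R)$. If $R\ge1$, then $\chi_{\max}=\infty$.
\end{lemma}
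\begin{proof}
Let $|H(t)-\one|\le\alpha$ and $W(t)=U(t)-u^*\one$. In these units the response per unit drive is $|W|/(\eta\alpha)$. Theorem~\ref{red} gives
\[
W(t+1)=JW(t)+\eta[H(t+1)-\one]+O\big(\eta^2\alpha+|W(t)|^2+e^{-\mu(t-t_0)}\big).
\]
Suppose $R<1$. For $\alpha=0$ we have $W(t)\to0$, and at fixed $t$ the vector $W(t)$ is a polynomial in the drive. For small $\alpha$ the trajectory therefore enters, and stays in, a small ball where the recursion contracts. Hence $\limsup_t|W(t)|\le\eta\alpha[1+O(\eta)]/(1-R)+o(\alpha)$.

Conversely, let $\Pi$ be the orthogonal projection onto the real subspace spanned by the modes with $|\nu_\vartheta|=R$. Recursively choose $H(t+1)-\one$ of length $\alpha$ in that subspace, in the direction of $J\Pi W(t)$. If $\chi_{\max}<\infty$, then $\limsup_t|W(t)|^2=o(\alpha)$. So for small $\alpha$ and large $t$,
\[
|\Pi W(t+1)|\ge R\,|\Pi W(t)|+\eta\alpha(1-C\eta).
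\]
This is impossible if $R\ge1$, and gives the matching lower bound if $R<1$.
\end{proof}

Modes with $\operatorname{Re}G\ge0$ have $1-|\nu_\vartheta|\asymp\eta$ throughout the window. Since $u^0$ has positive derivative in $\lambda$, modes with $\operatorname{Re}G<0$ have $\partial_\lambda|\nu_\vartheta|\asymp\eta$.

If $m>0$, it follows that $R$ crosses $1$ exactly once, at a point $\lc$ where $bm(u^0)^2=1+O(\eta)$. Then $\lc=bgu^0-1/u^0=(g-m)\sqrt{b/m}+O(\eta)$. Below this point, $1-R\asymp\eta(\lc-\lambda)=\kc-\kappa$. With Lemmas~\ref{arith} and \ref{gain}, this proves Theorem~\ref{main}(c).

If $m\le0$, then $\chi_{\max}\asymp1/\eta$. Forgetting will be deduced in Section~\ref{sec:finite} from the next lemma.

\begin{lemma}\label{global}
If $m\le0$, then $F^n\to u^*\one$ uniformly on $Q$.
\end{lemma}
\begin{proof}
Solutions of $\dot U=f(U)$ in $Q$ enter its interior at once. Volterra's Lyapunov function \cite{Goh} satisfies
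\[
\frac{d}{dt}\sum_c(U_c-u^0\log U_c)=-\sum_c\frac{(U_c-u^0)^2}{U_cu^0}-b\,\langle U-u^0\one,\mathcal G(U-u^0\one)\rangle .
\]
The quadratic form is nonnegative because $m\le0$, so all these solutions converge to $u^0\one$.

The symmetric part of $f'$ is negative definite on a ball about $u^0\one$ whose radius is independent of $\eta$ and $\lambda$. The flow, and for small $\eta$ also $F$, map this ball into itself and contract it. By compactness of $Q\times[-L,L]$, the flow carries $Q$ into the concentric ball of half the radius in a fixed time $s_0$. The usual error estimate for Euler's method shows that $F^{\lceil s_0/\eta\rceil}$ differs from that flow map by $O(\eta)$.
\end{proof}

For the last assertion of Theorem~\ref{main}, let $d=1$ and take instead $\eta^2=(\kappa-1)^2+\ps$, $L=1$, and $H=\ps/\eta^2$. Then $\lambda^2+H=1$. Theorem~\ref{red}(ii) and (iii) give $F(0)=\eta H[1+O(\eta)]>0$. On $Q$ the map $F$ is increasing, and $F-\mathrm{id}$ is strictly concave and negative at the right endpoint. So a single fixed point attracts $Q$ uniformly. The identity $f'^2=\lambda^2+4bg(H-f)$ shows that its multiplier is $1-\Delta+O(\eta^2)$, where $\Delta\asymp\eta$. The proof of Lemma~\ref{gain} now gives $\chi_{\max}\asymp1/\Delta$.

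\subsection{The Alternating Phase}

Return to $\eta=\sqrt{\ps}$, with $d=2$ and $\tau$ odd. Then $G(\pi)=-1/2$ and $m=1/2$. Put $x=(U_0+U_1)/2$ and $\sigma=(U_0-U_1)/2$.

\begin{lemma}\label{pitch}
If $\lambda\le\lc$, then $F^n\to u^*\one$ uniformly on $Q$. If $\lambda>\lc$, there are two further fixed points $u^\pm\in Q$, exchanged by the shift, with $\sigma=\pm\sigma_*$ and
\begin{equation}\label{sigma}
\sigma_*^2=[1+O(\eta)]\,\frac{\lambda^2-\lc^2}{(b\tau)^2}.
\end{equation}
Compact subsets of $Q\cap\{\pm\sigma>0\}$ are then attracted uniformly to $u^\pm$.
\end{lemma}
\begin{proof}
By symmetry $F$ has the form $(x,\sigma)\mapsto(x+\eta X,\ \sigma+\eta\sigma Y)$, with $X$ and $Y$ even in $\sigma$. For $|x|,|\sigma|\le K_0+1$, Eq.~\eqref{LV} gives
\[
X=1+\lambda x-bgx^2+\tfrac b2\sigma^2+O(\eta),\qquad Y=\lambda-b\tau x+O(\eta).
\]
The errors are even in $\sigma$ and are $O(\eta)$ in $C^3$. They are therefore $O(\eta)$ in $C^1$ as functions of $(x,\sigma^2,\lambda)$.

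Fixed points off the diagonal solve $X=Y=0$. The equation $Y=0$ has the unique solution $x=\lambda/(b\tau)+O(\eta)$, and then
\[
X=1-\frac{\lambda^2}{2b\tau^2}+\frac b2\sigma^2+O(\eta)\quad\text{in }C^1 .
\]
A zero with $x\ge0$ requires $\lambda\ge\tau\sqrt{2b}-O(\eta)$. In that range the expression increases with $\sigma^2$ and decreases with $\lambda$. It vanishes at $\sigma=0$, $\lambda=\lc$, because $\nu_\pi=1+\eta Y(u^*\one)$. Thus off-diagonal fixed points exist exactly when $\lambda>\lc$, and the mean value theorem gives Eq.~\eqref{sigma}. They lie in $Q$, since $U_0U_1=2/b+O(\eta)$ and $0<U_0+U_1\le2L/b+O(\eta)<K_0$.

For convergence we use a standard argument for planar competitive maps \cite{Smith}. Choose $u_{\min}>0$ such that $f_c\ge1/2$ on $Q$ whenever $U_c\le2u_{\min}$. The square $Q'=[u_{\min},K_0+1]^2$ is invariant and absorbs $Q$ in finitely many steps. On $Q'$ the Jacobian of $F$ has positive diagonal and negative off-diagonal entries. So $F$ preserves the order defined by $U_0\le U_0'$, $U_1\ge U_1'$.

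If an increment $F^{n+1}(U)-F^n(U)$ lies in the closed second or fourth quadrant, all later increments stay in that quadrant. Otherwise all increments lie in the open first or third quadrant. They cannot pass from one to the other, since $F-\mathrm{id}$ is $C\eta$-Lipschitz. In both cases the coordinates are eventually monotone, so every orbit converges to a fixed point.

The sign of $\sigma$ is preserved. For $\lambda>\lc$ we have $Y(u^*\one)>0$, so an orbit with $\sigma\ne0$ cannot converge to $u^*\one$. This identifies all the limits. Finally, the images of a rectangle in $Q'$ lie between the orbits of its two extreme corners. Applied to $Q'$ itself, this gives uniformity for $\lambda\le\lc$. Applied to small rectangles around $u^\pm$, and combined with compactness, it gives uniformity for $\lambda>\lc$.
\end{proof}

Setting $(\rho_+,\rho_-)=\eta u^+$ gives Eq.~\eqref{order}.

\section{Finite Networks and the Stationary State}
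\label{sec:finite}

We return to the actual network, and put $U^N_c(t)=\rho^N_{c+t}(t)/\eta$. Constants may now depend on $\kappa$ and $\ps$.

\begin{lemma}\label{compare}
For every $T$ and $\delta>0$ there is $\varepsilon>0$ such that, for large $N$,
\[
\Prob\Big(\max_{t\le T}|U^N(t)-U(t)|>\delta\Big)\le e^{-\varepsilon N}.
\]
This holds uniformly in the drive and the initial configuration, and also for the stimulus. It holds with the same $\varepsilon$ and $U(t)$ if the permutations are altered on a small enough fraction of the nodes.
\end{lemma}
\begin{proof}
If the ancestors of $v$ to depth $T$ are distinct and unaltered, its activity up to time $T$ has the same law as in the unfolded network. By (N2), $|\E U^N(t)-U(t)|\le\delta/2$ for large $N$. Here we use that each altered node affects at most $(k+1)^T$ nodes.

Each of the $O(NT)$ independent variables also affects at most $(k+1)^T$ nodes. McDiarmid's inequality \cite{McD} bounds the probability of a deviation $\delta'$ from the mean by $2e^{-2\delta'^2/(n\ell^2)}$, for a function of $n$ independent variables each of which changes it by at most $\ell$. Here $n\ell^2=O(1/N)$.
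\end{proof}

Call a sequence in $Q$ a \emph{$\delta$-orbit} if each term is within $\delta$ of the image under $F$ of the preceding term. Given $\delta$, choose $t_1$ so that the error in Eq.~\eqref{closure} is below $\delta/2$ at time $t_1$. Apply Lemma~\ref{compare} to the configuration at time $t-t_1$, relabeling phases by Theorem~\ref{red}(ii). For some $\varepsilon>0$, all large $N$, every initial law, and every $t\ge t_1$, we obtain
\begin{equation}\label{step}
\Prob\big(U^N(t)\notin Q\ \text{ or }\ |U^N(t+1)-F(U^N(t))|>\delta\big)\le e^{-\varepsilon N}.
\end{equation}

Over a fixed number of steps, $\delta$-orbits approach true orbits as $\delta\to0$. Hence the network forgets whenever $F^n\to u^*\one$ uniformly on $Q$: apply Eq.~\eqref{step} to the $n$ steps preceding time $t$, with $n$ large and fixed. This completes the proof of Theorem~\ref{main}, and proves Theorem~\ref{bip} for $\kappa\le\kc$.

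Now let $\kappa>\kc$, and fix a target distance from $u^\pm$. By Lemma~\ref{pitch} and continuity, there are small balls $\mathcal B^\pm$ about $u^\pm$ whose iterates all stay within half that distance. Some iterate of $F$ maps each ball into the concentric ball of half the radius. Thus, for small $\delta'$, a $\delta'$-orbit that visits $\mathcal B^\pm$ stays within the target distance of $u^\pm$ thereafter. Let $t_1$ and $\varepsilon$ be given by Eq.~\eqref{step} for this $\delta'$.

\begin{proof}[Proof of Theorem~\ref{bip}(b)]
Take ${\sf S}=0$, so that $U(0)=(1,0)$ and $t_0=0$. By Lemma~\ref{dom} and Eqs.~\eqref{input} and \eqref{counter}, $\E\xi(t+1)=\kappa P\,\E\xi(t)+O(\eta^2)$ on the unfolded network. So $|U(t+1)-U(t)|\le C\eta$, with $C$ independent of $\eta$. At $t=\lceil\mu^{-1}\log(1/\eta)\rceil$, Eq.~\eqref{shadow} therefore gives $\bar U(t)=(1,0)+O(\eta\log(1/\eta))$.

This point has $\sigma>0$, and $F$ preserves the sign of $\sigma$ on all of $\mathbb R^2$ by Theorem~\ref{red}(ii). By Lemma~\ref{pitch}, $U(t)\to u^+$. By Lemma~\ref{compare}, $U^N(T)\in\mathcal B^+$ for a suitable $T\ge t_1$, except with exponentially small probability. A union bound in Eq.~\eqref{step} over $e^{\varepsilon N/2}$ steps proves the claim, with a smaller $\varepsilon$.
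\end{proof}

\begin{proof}[Proof of Theorem~\ref{bip}(a)]
We must exclude that the stationary network lingers near the unstable point $u^*\one$. We claim that there is $T$ such that, for large $N$ and from every configuration,
\begin{equation}\label{escape}
\Prob\big(U^N\text{ visits }\mathcal B^+\cup\mathcal B^-\text{ within }T\text{ steps}\big)\ge e^{-\varepsilon N/4}.
\end{equation}
Granting this, run the stationary chain for $e^{\varepsilon N/2}$ steps after time $t_1$. With probability tending to one it is a $\delta'$-orbit throughout, by Eq.~\eqref{step}, and visits one of the balls during the first half, by Eq.~\eqref{escape}. Its last two values are then close to the same point $u^\pm$. By stationarity this proves (a).

To prove Eq.~\eqref{escape} we bias the drive by a small amount $\alpha$. Choose $T_1\ge t_0$ such that the error in Eq.~\eqref{closure} is at most $\eta^2\alpha$ for $t\ge T_1$. By symmetry, assume that the unfolded trajectory has $\sigma(T_1)\ge0$. After time $T_1$ apply $H=(1+\alpha,1-\alpha)$. The trajectory is then an $O(\alpha)$-orbit of the unbiased map, and by Theorem~\ref{red}(iii),
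\[
\sigma(t+1)\ge\sigma(t)\,[1+\eta Y(U(t))]+\eta\alpha/2 .
\]
In particular $\sigma(t)\ge\eta\alpha/2$ for $t>T_1$.

Fix a small $\sigma_1>0$, independent of $\alpha$. While $\sigma\le\sigma_1$, the coordinate $x$ follows the diagonal map up to errors $O(\sigma_1^2+\alpha)$. After a number of steps independent of $\alpha$, it is therefore so close to $u^*$ that $Y\ge Y(u^*\one)/2>0$, for as long as $\sigma\le\sigma_1$. So $\sigma$ exceeds $\sigma_1$ within $O(\log(1/\alpha))$ steps. By Lemma~\ref{pitch}, a bounded number of further steps brings $U$ into the inner half of $\mathcal B^+$, and we stop there.

By Lemma~\ref{compare}, the biased finite network is in $\mathcal B^+$ at that time with probability at least $1/2$. The relative entropy of the biased noise with respect to the original noise is $\mathcal H\le CN\alpha^2\log(1/\alpha)$. By the entropy inequality $\Prob_{\rm biased}(E)\log[1/\Prob(E)]\le\mathcal H+\log2$, the same event has unbiased probability at least $e^{-2\mathcal H}/4$. Taking $\alpha$ small proves Eq.~\eqref{escape}.
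\end{proof}

These two proofs use the finite network only through finitely many applications of Lemma~\ref{compare}, whose rates are unaffected by sufficiently small alterations. This proves Theorem~\ref{bip}(c).

\section{Information Transmission Beyond the Widom Line}

Let the stimulus ${\sf S}$ be a fair bit. Let the response ${\sf R}$ be the number of active nodes, after a delay $T_N$, among $n\ge1$ nodes sampled independently and uniformly from $V_0$.

\begin{corollary}
In the setting of Theorem~\ref{bip}, let $N\to\infty$ with $n$ fixed, $T_N\to\infty$, and $\log T_N=o(N)$. If $\kappa\le\kc$, and in particular on the Widom line, the mutual information $I({\sf S};{\sf R})$ tends to zero. If $\kappa>\kc$, it tends to a positive limit, which approaches one bit as $n\to\infty$.
\end{corollary}
\begin{proof}
Given the configuration, ${\sf R}$ is binomial with parameters $n$ and $\rho^N_0(T_N)$. For $\kappa\le\kc$, this density converges in probability to $\bar\rho$ under both stimuli. For $\kappa>\kc$, it approaches $\rho_+$ or $\rho_-$ according to the parity of ${\sf S}+T_N$. The two limiting binomial laws are distinct, and their total variation distance tends to one as $n\to\infty$.
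\end{proof}

For this task the Widom line is not optimal. The protocol differs from the simulations of Ref.~\cite{WG}, which used other stimuli, short delays, and small random graphs. A shift of the optimum caused by finite observation time was found in Ref.~\cite{Azizpour}.

\section{Conclusions and Outlook}

On the networks considered here, weak drive always rounds the static response near $\kappa=1$. It leaves every response in the critical window finite exactly when the period of the network divides $\tau$ or $2\tau+1$. External input alone therefore does not exclude true criticality. For $d=2$ and odd $\tau$, a continuous transition survives at every sufficiently small drive. It breaks time-translation symmetry, which a constant drive respects, and the ordered phase also survives limited rewiring.

Several questions remain open. For $d\ge3$ we have not determined the order of the transition, and a discontinuous one may precede the line \eqref{critical}. We have not treated strong drive, finite-dimensional lattices, avalanche statistics, or the susceptibility defined through fluctuations. Finally, a uniform transmission time of $d$ steps should split the activity of an aperiodic network into $d$ populations with the same competition kernel. We expect, but have not proved, the same divisibility criterion there. The theorems suggest an experimental signature: a response to rhythmic stimulation that grows sharply while the response to steady stimulation stays smooth.

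\begin{thebibliography}{99}
\bibitem{BeggsPlenz} J. M. Beggs and D. Plenz, J. Neurosci. {\bf 23}, 11167 (2003).
\bibitem{KC} O. Kinouchi and M. Copelli, Nat. Phys. {\bf 2}, 348 (2006).
\bibitem{Larremore} D. B. Larremore, W. L. Shew, E. Ott, and J. G. Restrepo, Chaos {\bf 21}, 025117 (2011).
\bibitem{WG} R. V. Williams-Garc\'ia, M. Moore, J. M. Beggs, and G. Ortiz, Phys. Rev. E {\bf 90}, 062714 (2014).
\bibitem{Fosque} L. Fosque, R. V. Williams-Garc\'ia, J. M. Beggs, and G. Ortiz, Phys. Rev. Lett. {\bf 126}, 098101 (2021).
\bibitem{Minimal} \emph{A minimal network of brain dynamics: Hierarchy of approximations to quasi-critical neural network dynamics}, arXiv:2512.22093.
\bibitem{Korchinski} D. J. Korchinski, J. G. Orlandi, S.-W. Son, and J. Davidsen, Phys. Rev. X {\bf 11}, 021059 (2021).
\bibitem{Girvan} M. Girvan, D. S. Callaway, M. E. J. Newman, and S. H. Strogatz, Phys. Rev. E {\bf 65}, 031915 (2002).
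\bibitem{Rozenblit} F. Rozenblit and M. Copelli, J. Stat. Mech. P01012 (2011).
\bibitem{CTV} Q. Cormier, E. Tanr\'e, and R. Veltz, Electron. J. Probab. {\bf 26} (2021); arXiv:2008.11116.
\bibitem{OD} M. M. de Oliveira and R. Dickman, Phys. Rev. E {\bf 84}, 011125 (2011).
\bibitem{Lam} P. Lam and O. Nguyen, arXiv:2604.28150.
\bibitem{He} Z. He, S. Dhara, and D. Mukherjee, arXiv:2604.24684.
\bibitem{Pigolotti} S. Pigolotti, C. L\'opez, and E. Hern\'andez-Garc\'ia, Phys. Rev. Lett. {\bf 98}, 258101 (2007).
\bibitem{BC} C. Bordenave and B. Collins, Ann. of Math. {\bf 190}, 811 (2019).
\bibitem{Haagerup} U. Haagerup, Invent. Math. {\bf 50}, 279 (1979).
\bibitem{Neri} I. Neri and D. Boll\'e, J. Stat. Mech. P08009 (2009).
\bibitem{VvG} A. Vanderbauwhede and S. A. van Gils, J. Funct. Anal. {\bf 72}, 209 (1987).
\bibitem{Goh} B. S. Goh, Am. Nat. {\bf 111}, 135 (1977).
\bibitem{Smith} H. L. Smith, J. Difference Equ. Appl. {\bf 3}, 335 (1998).
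\bibitem{McD} C. McDiarmid, in \emph{Surveys in Combinatorics, 1989} (Cambridge University Press, 1989), p.~148.
\bibitem{Azizpour} S. Azizpour, V. Priesemann, J. Zierenberg, and A. Levina, arXiv:2602.09491.
\end{thebibliography}

\end{document}
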